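# Diffusion limits of residual networks without smooth activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Identity residual networks whose Gaussian parameters shrink with depth converge to diffusion processes. The known versions of this result require the activation applied to the hidden state to be at least locally Lipschitz. We show that a non-degenerate random bias makes this requirement unnecessary. For one input and matrix normal weights, the limit holds for every Borel activation with the usual growth. For i.i.d. parameters it holds jointly over almost every finite collection of inputs, for every piecewise monotone activation, with jumps and flat pieces allowed. The limiting outputs are conditionally independent given the driving Brownian motion, and need not be functions of it. We also prove that the pathwise rate $L^{-1/2}$ in the depth $L$ holds exactly when the activation belongs to $H^1_{\rm loc}$.

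## 1 Introduction

A neural network with random parameters is a stochastic process, which describes both the network at initialization and the associated Bayesian prior. Its limit in width is Gaussian (Neal, 1995). To obtain a useful limit in depth, Peluchetti and Favaro (2020) studied the identity residual network (ResNet)
$$\boldsymbol x_{t+h}=\boldsymbol x_t+\phi\big(\Delta W_t\,\psi(\boldsymbol x_t)+\Delta b_t\big),\qquad h=T/L,\tag{1}$$
whose weights and biases are increments of Brownian motions (BMs). Their main theorem states that, for $\phi\in C^3$ and $\psi\in C^2$, the layers converge in law as $L\to\infty$ to the solution of a stochastic differential equation (SDE).

Later work has strengthened this result in several ways. Cohen et al. (2021) and Cont et al. (2022) prove strong convergence for smooth $\phi$ and linear $\psi$, with more general weight processes. Hayou (2022), Cirone et al. (2023) and Marion et al. (2025) treat linear $\phi$ and Lipschitz or locally Lipschitz $\psi$. These results exclude the sign function, quantizers and thresholded ReLUs.

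The obstacle is uniqueness of the limit. Euler schemes with measurable elliptic coefficients converge if uniqueness is assumed (Zhang, 2019), but uniqueness in law can fail for such coefficients from dimension three on (Nadirashvili, 1997). With many inputs, ellipticity is lost as well, because all inputs share the same weights.

We prove three results. The first two assume a non-degenerate bias and a growth condition that prevents explosion.

i) For one input and matrix normal weights, the diffusion limit holds with **no regularity assumption on $\psi$** (Theorem 3.1).

ii) For i.i.d. parameters and **every piecewise monotone $\psi$**, the ResNet converges jointly over almost every $N$-tuple of inputs, for every $N$ and every width. We identify the limit (Theorem 3.2).

iii) For i.i.d. parameters, the pathwise error is of order $L^{-1/2}$ **if and only if $\psi\in H^1_{\rm loc}$** (Theorem 3.3). The upper bound extends to general covariances and contains the theorem of Peluchetti and Favaro (2020).

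The second is our main result. It cannot be obtained through pathwise uniqueness, which fails within its scope (Proposition 3.1).

Section 2 collects the known results that we use. Section 3 states the assumptions and the theorems, and Section 4 discusses their limits. Proofs are in Appendix A, and further credit to earlier work is in Appendix B.

*Notation:* $\|\cdot\|$ is the Euclidean or Frobenius norm and $\|\cdot\|_p$ is the Lebesgue norm. The $d$-th coordinate of $x_t$ is $x_{t,d}$, and $[y]_t$, $[y,y']_t$ are the quadratic variation and covariation. We write $\operatorname{diag}(a)$ for the diagonal vector of $a$ and $\mathbb 1$ for an indicator. We write $\psi\in H^1_{\rm loc}$ if $\psi$ agrees almost everywhere with a locally absolutely continuous function whose derivative is locally square integrable. Positive constants $c,C$ may change from line to line and never depend on $L$.

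## 2 Preliminaries

Consider an SDE in $\mathbb R^n$ with bounded Borel coefficients,
$$dy_t=\eta(y_t)\,dt+\varsigma(y_t)\,dB_t .$$
A *solution* is a pair $(y,B)$ satisfying the equation, where $B$ is a BM for the filtration of the pair. The equation is *well posed* if, from every initial point, a solution exists and the law of $y$ is unique. We use the following facts.

**(P1)** Let $\varsigma\varsigma^\top$ be uniformly positive definite. Then solutions exist, and they spend zero time in any Lebesgue null set (Krylov, 1980, Chapter 2). Well-posedness is unaffected by changing the bounded drift, or by multiplying $\varsigma\varsigma^\top$ by a Borel function bounded above and away from zero. It holds if the law of each $y_t$ is unique from every initial point. It also holds if $\varsigma\varsigma^\top$ is continuous (Stroock and Varadhan, 2006, Chapters 6 and 7).

**(P2)** If the equation is well posed, the joint law of $(y,B)$ is unique (Cherny, 2002) and is measurable in the initial point. If a second equation has the same coefficients on an open set, its solutions have this same law until they leave that set (Ethier and Kurtz, 1986, Sections 4.4 and 4.6).

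**(P3)** Existence and pathwise uniqueness imply that $y=F(y_0,B)$ for a measurable $F$ (Yamada and Watanabe, 1971). If $(y^L,B)$ converges in law to $(F(B),B)$, with the same $B$, then $y^L\to F(B)$ in probability.

**(P4)** Suppose that adapted càdlàg integrands converge in law jointly with the BMs that drive them. Then their stochastic integrals converge jointly with them (Kurtz and Protter, 1991).

**(P5)** Let $A$ be a uniformly elliptic matrix field with bounded derivatives of all orders, let $\lambda>0$ and let $f\in C_c^\infty$. Then $\lambda u-\operatorname{Tr}(A\nabla^2u)=f$ has a solution in $C_b^2\cap W^{2,2}$ with $\|u\|_\infty\le\|f\|_\infty/\lambda$ (Krylov, 2008). By the Krylov–Safonov estimate, $u$ satisfies local Hölder bounds that depend on $A$ only through its ellipticity constants (Gilbarg and Trudinger, 2001, Chapter 9).

Finally, let $y$ be a real Itô process with bounded drift and $c\le d[y]_t/dt\le C$. Tanaka's formula bounds its expected local times uniformly in the level. Hence, for every Borel $f\ge0$,
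$$\mathbb E\int_0^Tf(y_t)\,dt\le C\|f\|_1 .\tag{2}$$

## 3 Residual network diffusions

Fix the width $D$ and the horizon $T$. The ResNet (1) starts from an input $\boldsymbol x_0=\xi\in\mathbb R^D$ and is defined on the grid $\{0,h,\dots,T\}$. Both activations act element-wise. We denote its right-continuous step interpolation by $\bar x$.

### 3.1 Parameters and activations

The parameter laws are those of Peluchetti and Favaro (2020).

**Assumption 3.1 (Parameters).** We have $\Delta W_t=W_{t+h}-W_t$ and $\Delta b_t=b_{t+h}-b_t$, where
$$\operatorname{vec}(W_t)=\operatorname{vec}(\mu^W)t+\sigma^W\operatorname{vec}(B^W_t),\qquad b_t=\mu^bt+\sigma^bB^b_t,$$
and $B=(B^W,B^b)$ is a standard BM in $\mathbb R^{D\times D}\times\mathbb R^D$. We set $\Sigma^b=\sigma^b(\sigma^b)^\top$.

For $v\in\mathbb R^D$ write $W_tv+b_t=m(v)t+\sigma(v)B_t$. The maps $m$ and $\sigma$ are affine, and $a(v):=\sigma(v)\sigma(v)^\top\succeq\Sigma^b$. Two special cases will be used.

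- The weights are *matrix normal* if $W_t=\mu^Wt+\sigma^OB^W_t\sigma^I$. Then $a(v)=\Sigma^b+\|\sigma^Iv\|^2\Sigma^O$, with $\Sigma^O=\sigma^O(\sigma^O)^\top$.
- The parameters are *fully i.i.d.* if $W=\sigma_wD^{-1/2}B^W$ and $b=\sigma_bB^b$, with $\sigma_w,\sigma_b>0$.

**Assumption 3.2 (Activations).** The function $\psi$ is Borel and locally bounded. The function $\phi$ is Borel, vanishes at $0$ and is $C^1$ near $0$. For some constants $\alpha,\beta$, as $u\to0$,
$$\phi'(u)=\alpha+O(|u|),\qquad \phi(u)+\phi(-u)=\beta u^2+O(|u|^3).$$

Assumptions 3.1 and 3.2 are in force throughout. A $C^3$ function vanishing at $0$ qualifies as $\phi$, with $\alpha=\phi'(0)$ and $\beta=\phi''(0)$. So do ELU ($\beta=1/2$) and softsign ($\beta=0$), which have no second derivative at $0$. No growth condition is placed on $\phi$.

The next two assumptions are made only where stated.

**Assumption 3.3 (Non-degeneracy).** We have $\alpha\ne0$, and $\Sigma^b$ is positive definite.

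**Assumption 3.4 (Growth).** Either $\psi(u)^2\le C(1+|u|)$, or $\beta=0$ and $|\psi(u)|\le C(1+|u|)$.

Assumption 3.4 is the non-explosion condition of Peluchetti and Favaro (2020).

### 3.2 Diffusion limits

The limiting equation is
$$dx_t=\mu(\psi(x_t))\,dt+\alpha\,\sigma(\psi(x_t))\,dB_t,\qquad \mu(v)=\alpha\,m(v)+\tfrac\beta2\operatorname{diag}(a(v)).\tag{3}$$
Convergence in law is understood in the Skorokhod space over $[0,T]$.

**Theorem 3.1 (One input).** *Let Assumptions 3.3 and 3.4 hold, and let the weights be matrix normal. For every input $\xi$, equation (3) has a solution on $[0,T]$, and the law $Q_\xi$ of $(x,B)$ is unique. As $L\to\infty$, $(\bar x,B)$ converges in law to $Q_\xi$. If $\psi$ is continuous, the same holds for an arbitrary weight covariance.*

We now turn to $N$ inputs $\boldsymbol\xi=(\xi^{(1)},\dots,\xi^{(N)})$ fed to the same network. A *joint solution* from $\boldsymbol\xi$ is a process $(x^{(1)},\dots,x^{(N)},B)$ such that $B$ is a BM for the joint filtration and each $x^{(i)}$ solves (3) from $\xi^{(i)}$.

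Let $K_\xi(B,\cdot)$ be the conditional law of the path $x$ given $B$ under $Q_\xi$. With $\mathbb W$ the Wiener measure, define
$$\mathbb Q_{\boldsymbol\xi}=\mathbb W(dB)\prod_{i=1}^NK_{\xi^{(i)}}\big(B,dx^{(i)}\big).\tag{4}$$

We call $\psi$ *piecewise monotone* if there is a set $J\subset\mathbb R$ without accumulation points such that $\psi$ is monotone on each component of $\mathbb R\setminus J$. If it is constant on each component, we call it a *step function*. Every monotone function is piecewise monotone, including those with dense jumps and the Cantor function.

**Theorem 3.2 (Many inputs).** *Let the parameters be fully i.i.d., let $\alpha\ne0$, and let $\psi$ be piecewise monotone and satisfy Assumption 3.4. For all $D,N\ge1$ and Lebesgue almost every $\boldsymbol\xi\in\mathbb R^{DN}$, the measure $\mathbb Q_{\boldsymbol\xi}$ is the only law of a joint solution from $\boldsymbol\xi$. For these inputs,*
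$$\big(\bar x^{(1)},\dots,\bar x^{(N)},B\big)\longrightarrow\mathbb Q_{\boldsymbol\xi}\quad\text{in law as }L\to\infty .$$

For quantized activations the conclusion is stronger.

**Corollary 3.1.** *In the setting of Theorem 3.2, suppose that $D=1$, or that $\psi$ is a step function and $\xi$ has at most one coordinate in $J$. Then the solution from $\xi$ is a function of $B$, and $\sup_{t\le T}\|\bar x_t-x_t\|\to0$ in probability.*

The last theorem determines the regularity needed for the classical pathwise rate. For a solution $x$ driven by the same $B$ as the network, set
$$\mathrm{err}_L=\max_{t\in\{0,h,\dots,T\}}\|\boldsymbol x_t-x_t\| .$$

**Theorem 3.3 (Pathwise rate).**

*i) Suppose that $\psi$ is locally Lipschitz, or that Assumption 3.3 holds and $\psi\in H^1_{\rm loc}$. From every input, (3) has a pathwise unique strong solution up to its explosion time $\zeta$, and $\sqrt L\,\mathrm{err}_L\,\mathbb 1_{\zeta>T}$ is bounded in probability.*

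*ii) Let the parameters be fully i.i.d. and let $\alpha\ne0$. Suppose that, for one input and some solution on $[0,T]$, $\sqrt L\,\mathrm{err}_L$ is bounded in probability along a sequence $L\to\infty$. Then $\psi\in H^1_{\rm loc}$.*

### 3.3 Qualitative properties

*Dependence across inputs:* for fully i.i.d. parameters put
$$G(x,x')=\sigma_b^2+\frac{\sigma_w^2}{D}\langle\psi(x),\psi(x')\rangle .$$
Every joint solution satisfies $d[x^{(i)}_d,x^{(j)}_{d'}]_t=\alpha^2G(x_t^{(i)},x_t^{(j)})\mathbb 1_{d=d'}\,dt$, as in the smooth case. The independence in (4) is only conditional on $B$.

*The limit need not be a function of $B$:* under the hypotheses of Corollary 3.1 or of Theorem 3.3 i), the kernels $K_\xi$ are point masses. From width two on, this can fail for activations that are almost Lipschitz.

**Proposition 3.1.** *Let the parameters be fully i.i.d., with $D\ge2$, $\alpha\ne0$ and $\beta=0$. There is a bounded, strictly increasing $\psi$, locally Hölder of every order below $1$ and in $W^{1,p}_{\rm loc}$ for every $1\le p<2$, such that the following holds for every input $\xi$.*

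*i) There is $c>0$ such that the outputs from $\xi$ and $\xi'$ satisfy $\liminf_L\mathbb P(\|\boldsymbol x_T-\boldsymbol x'_T\|>c)\ge c$ whenever $0<\|\xi'-\xi\|<c$.*

*ii) Under $Q_\xi$, $x_T$ is not a function of $B$. The output $\boldsymbol x_T$ converges in law, but no subsequence converges in probability.*

Theorem 3.2 applies to this $\psi$. The example also shows that some inputs must be excluded there: two equal inputs give equal outputs at every depth, whereas under (4) they separate.

*Role of the bias:* Assumption 3.3 cannot be dropped from Theorem 3.1. Take $D=1$, $\phi(u)=u$, $W=B^W$, $b=0$, $\psi=\mathbb 1_{\{0\}}$ and $\xi=0$. The network moves once and then freezes. It converges to the zero path, which does not solve (3).

### 3.4 Input layers

Suppose that data $z^{(1)},\dots,z^{(N)}$ enter through $\xi^{(i)}=W_Iz^{(i)}$, where $W_I$ has i.i.d. non-degenerate Gaussian entries and is independent of $B$. If the data are linearly independent, then $\boldsymbol\xi$ has a density. Theorem 3.2 therefore applies almost surely to every such fixed dataset.

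## 4 Discussion

With a random bias, convergence in law for one input needs no regularity of $\psi$. Joint convergence holds for all piecewise monotone $\psi$, even without pathwise uniqueness. Regularity governs the pathwise rate, for which $H^1_{\rm loc}$ is the exact condition.

We have not proved Theorem 3.1 for Borel $\psi$ together with an arbitrary weight covariance. Theorem 3.2 uses the isotropy of i.i.d. parameters, and we do not know whether it extends to all Borel $\psi$. Its exceptional set is not explicit, although the proof shows that it is small: once $N-1$ admissible inputs are fixed, the excluded values of the last one lie in a countable union of affine subspaces of codimension two. Finally, ReLU is covered as the inner activation $\psi$ but not as the outer activation $\phi$, for which the drift diverges at this scaling (Peluchetti and Favaro, 2020).

## Appendix A: Proofs

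### A.1 Reductions and limit points

*Truncating $\psi$.* Let $\psi_R(u)=\psi(\max(-R,\min(u,R)))$. The networks and equations built on $\psi$ and on $\psi_R$ agree until the exit from $(-R,R)^D$. Under Assumption 3.4 the truncated coefficients grow linearly, uniformly in $R$. Any solution therefore exits by time $T$ with probability $O(R^{-2})$.

Suppose that Theorems 3.1 and 3.2 and Corollary 3.1 are known for each $\psi_R$, $R\in\mathbb N$, and discard the union of the exceptional sets. By the portmanteau theorem, the exit probability of the networks has upper limit $O(R^{-2})$. A joint solution for $\psi$, or for $\psi_{R'}$ with $R'>R$, can be stopped at the first exit of a component and continued as a joint solution for $\psi_R$, using the laws (4) (see Lemma A.4). The stopped laws are thus unique and consistent. Letting $R\to\infty$ gives the three statements for $\psi$.

From now on $\psi$ is bounded, except where indicated in Section A.4.

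*Modifying $\phi$.* Replace $\phi(u)$ by $\alpha u+\chi(u/\varepsilon)(\phi(u)-\alpha u)$, where $\chi$ is a smooth, even, compactly supported cutoff equal to $1$ near $0$. Since $\psi$ is bounded, this changes the networks only if some increment of $B$ exceeds a fixed constant. That event has probability $O(Le^{-cL})$. Taking $\varepsilon$ small, we may therefore assume that:

- $\phi\in C^1(\mathbb R)$ and $\phi'$ is bounded;
- the two bounds of Assumption 3.2 hold on all of $\mathbb R$;
- $|\phi'-\alpha|\le|\alpha|/2$ if $\alpha\ne0$.

**Lemma A.1.** *There is a continuous process $\hat x$, equal to $\boldsymbol x$ on the grid, such that*
$$d\hat x_t=\big(\mu(\psi(\bar x_t))+\epsilon_t\big)dt+\big(\alpha\sigma(\psi(\bar x_t))+\epsilon'_t\big)dB_t,\tag{5}$$
*where $\epsilon,\epsilon'$ are uniformly bounded and $\mathbb E(\|\epsilon_t\|^2+\|\epsilon'_t\|^2)\le Ch$. Under Assumption 3.3, each coordinate of $\hat x$ satisfies (2), and for Borel $f\ge0$,*
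$$\mathbb E\int_h^Tf(\bar x_{t,d})\,dt\le C\|f\|_1 .\tag{6}$$

*Proof.* Fix a grid time $t$. Put $v=\psi(\boldsymbol x_t)$, $U^0=\sigma(v)(B_{t+h}-B_t)$ and $U=m(v)h+U^0$. Let $\mathbb E_s$ denote conditioning on $B$ up to time $s$. For $s\in[t,t+h]$ define
$$\hat x_s=\boldsymbol x_t+\frac{s-t}{h}\,\mathbb E_t\phi(U)+\mathbb E_s\phi(U)-\mathbb E_t\phi(U).$$
By the Clark–Ocone formula, the martingale part is $\int\Gamma_s\sigma(v)\,dB_s$, where $\Gamma_s$ is diagonal with entries $\mathbb E_s\phi'(U_d)$. The matrix $\Gamma_s$ is bounded and $\mathbb E\|\Gamma_s-\alpha \mathrm I\|^2\le Ch$.

For the drift, let $r(u)=\phi(u)-\alpha u$. Then $|r(U_d)-r(U_d^0)|\le Ch(|U_d^0|+h)$. Since $U_d^0$ is conditionally symmetric, $\mathbb E_tr(U_d^0)=\frac\beta2a_{dd}(v)h+O(h^{3/2})$. Hence $\mathbb E_t\phi(U)=h\mu(v)+O(h^{3/2})$, which proves (5).

Under Assumption 3.3 we have $d[\hat x_d]_s/ds\ge\alpha^2\Sigma^b_{dd}/4$, so (2) applies. Moreover $\phi$ is a bi-Lipschitz bijection fixing $0$. The conditional density of $\phi(U_d)$ is therefore at most $Cg_c$, where $g_c(u)=h^{-1/2}e^{-cu^2/h}$.

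Choose $K$ so that $\sup_{t\le s\le t+h}|\hat x_{s,d}-\boldsymbol x_{t,d}|\le K\sqrt h$ with conditional probability at least $1/2$. If $|y-y'|\le K\sqrt h$, then $g_c(u-y)\le e^{cK^2}g_{c/2}(u-y')$ for all $u$. Consequently
$$h\,\mathbb E_tf(\boldsymbol x_{t+h,d})\le Ch\,(f*g_c)(\boldsymbol x_{t,d})\le C\,\mathbb E_t\int_t^{t+h}(f*g_{c/2})(\hat x_{s,d})\,ds .$$
Sum over $t$ and apply (2) to obtain (6). ∎

**Lemma A.2.** *Under Assumption 3.3, the laws of $(\bar x^{(1)},\dots,\bar x^{(N)},B)$ are tight, and every limit point is a joint solution. The same holds for any sequence of joint solutions whose inputs converge.*

*Proof.* The coefficients in (5) are bounded. This gives tightness of $\hat x$, and $\sup_t\|\hat x_t-\bar x_t\|\to0$ in probability. In any limit point $B$ is a BM for the joint filtration. The bound (2) passes to each coordinate of the limit, first for continuous $f$ and hence for Borel $f$.

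Choose uniformly bounded continuous $\psi_n$ with $\|\psi_n-\psi\|_2\to0$, and put
$$\mathcal I_n(y)_t=\xi+\int_0^t\mu(\psi_n(y_s))\,ds+\alpha\int_0^t\sigma(\psi_n(y_s))\,dB_s .$$
By (5), (6) and Doob's inequality,
$$\mathbb E\sup_t\|\hat x_t-\mathcal I_n(\bar x)_t\|^2\le Ch+C\|\psi_n-\psi\|_2^2 .$$
By (P4) and Fatou's lemma, each component $x$ of the limit satisfies $\mathbb E\sup_t\|x_t-\mathcal I_n(x)_t\|^2\le C\|\psi_n-\psi\|_2^2$. Letting $n\to\infty$ and using (2) for $x$ gives (3). For a sequence of solutions, use (2) in place of (6). ∎

### A.2 One input

The next lemma is a form of the Cordes condition. The method is classical, and we give a proof of the version we need.

**Lemma A.3.** *Let $A_0,\dots,A_r$ be symmetric $n\times n$ matrices, with $A_0$ positive definite and*
$$\sum_{j=1}^r(p^\top A_jp)^2\le(p^\top A_0p)^2\qquad(p\in\mathbb R^n).$$
*Let $\theta:\mathbb R^n\to\mathbb R^r$ be Borel with $\|\theta\|\le\kappa<1$, and let $\gamma$ be Borel with $c\le\gamma\le C$. An SDE with bounded Borel drift and $\varsigma\varsigma^\top=\gamma\,(A_0+\sum_j\theta_jA_j)$ is well posed.*

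*Proof.* The matrix is uniformly elliptic, so by (P1) we may take zero drift and $\gamma=2$. Put $S_j=\operatorname{Tr}(A_j\nabla^2)$ and $S=(S_1,\dots,S_r)$. The generator is $S_0+\theta\cdot S$. Fix $\lambda>0$. By Plancherel's theorem, $S(\lambda-S_0)^{-1}$ has norm at most $1$ from $L^2(\mathbb R^n)$ to $L^2(\mathbb R^n;\mathbb R^r)$, and so does its adjoint.

*Step 1.* Let $y$ be a solution whose initial law has a density $\rho\in L^2$. Define the finite measure $\nu(f)=\mathbb E\int_0^\infty e^{-\lambda t}f(y_t)\,dt$. By Itô's formula, in the sense of distributions,
$$(\lambda-S_0)\nu=\rho+\sum_jS_j(\theta_j\nu).$$
Convolve with a nonnegative mollifier, indicated by a subscript $\varepsilon$. Then $\nu_\varepsilon\in L^2$, and $\|(\theta\nu)_\varepsilon\|\le\kappa\nu_\varepsilon$ pointwise. Therefore
$$\|\nu_\varepsilon\|_2\le\|\rho\|_2/\lambda+\kappa\|\nu_\varepsilon\|_2 .$$
It follows that $\nu$ has a density in $L^2$.

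*Step 2.* Fix $f\in C_c^\infty$. Let $\theta^k$ be mollifications of $\theta$ converging almost everywhere, and let $u_k$ solve $(\lambda-S_0-\theta^k\cdot S)u_k=f$ as in (P5). We have
$$\|Su_k\|_2\le\|(\lambda-S_0)u_k\|_2\le\|f\|_2+\kappa\|Su_k\|_2,$$
so $\|Su_k\|_2$ is bounded. By (P5), a subsequence of $u_k$ converges locally uniformly to a bounded continuous function $u$. This function does not depend on the solution $y$. For $y$ as in Step 1, Itô's formula gives
$$\mathbb Eu_k(y_0)=\nu(f)+\nu\big((\theta^k-\theta)\cdot Su_k\big).$$
The last term is bounded in absolute value by $\|(\theta^k-\theta)\nu\|_2\|Su_k\|_2$, which tends to $0$ by dominated convergence. Hence $\nu(f)=\mathbb Eu(y_0)$. Conditioning on $\{\rho(y_0)\le K\}$ and letting $K\to\infty$ extends this identity to every absolutely continuous initial law.

*Step 3.* Let $y$ start from a point, and let $\tau$ be independent and uniform on $[0,\delta]$. By (P1), $y_{\tau+\cdot}$ is a solution with an absolutely continuous initial law. Apply Step 2 to it and let $\delta\to0$:
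$$\int_0^\infty e^{-\lambda t}\,\mathbb Ef(y_t)\,dt=u(y_0).$$
Since $\lambda$ and $f$ are arbitrary, the law of each $y_t$ is determined. Now apply (P1). ∎

*Proof of Theorem 3.1.* By Lemma A.2 and (P2), it suffices to show that (3) is well posed. For continuous $\psi$ this is contained in (P1).

For matrix normal weights, $a(\psi(x))=\Sigma^b+q(x)\Sigma^O$, where $q$ is Borel and $0\le q\le 2\bar q$ for some $\bar q>0$. Put $A_0=\Sigma^b+\bar q\Sigma^O$. Since $\Sigma^b$ is positive definite, $\bar q\Sigma^O\preceq\kappa A_0$ for some $\kappa\in(0,1)$. Lemma A.3 applies with $r=1$, $A_1=\bar q\Sigma^O/\kappa$, $\theta=\kappa(q/\bar q-1)$ and $\gamma=\alpha^2$. ∎

### A.3 Many inputs

In this subsection the parameters are fully i.i.d., $\alpha\ne0$, and $\psi$ is bounded with a finite number $P$ of monotone pieces.

We first show that the joint motion of two inputs is locally unique outside a closed set $\mathcal S$. We do not show that $\mathcal S$ is avoided. Instead, we show that each input forms a pair in $\mathcal S$ with only boundedly many others at any one time. This gives an almost-orthogonality estimate, from which uniqueness follows by induction on $N$.

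**Lemma A.4 (Gluing).** *Let $Y=(y^{(1)},\dots,y^{(k)},B)$, with $k\ge0$, be a joint solution whose law is the only one from its inputs. For $j=1,\dots,n$, let $\mathbb P_j$ be the law of a joint solution $(x^j,Y)$ with one more input. Couple these laws so that $x^1,\dots,x^n$ are conditionally independent given $Y$. Then $(x^1,\dots,x^n,Y)$ is a joint solution. In particular, taking $k=0$, the law (4) is that of a joint solution for every $\boldsymbol\xi$.*

*Proof.* Fix $t$. Let $0\le H_j\le1$ be a function of $(x^j,Y)$ up to time $t$, and let $H_j'$ be its conditional mean given $Y$ up to time $t$.

Consider the probability $(1+H_j-H_j')\,\mathbb P_j$. It leaves the law of $Y$ on $[0,t]$ unchanged. Its density is known at time $t$, so $Y$ still solves its martingale problem after $t$. By uniqueness, the whole law of $Y$ is unchanged. This means that $\mathbb E[H_j\mid Y]=H_j'$.

Under the coupling, for any bounded function $g$ of the increments of $B$ after $t$,
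$$\mathbb E\Big[g\prod_jH_j\Big]=\mathbb E\Big[g\prod_jH'_j\Big]=\mathbb E[g]\;\mathbb E\Big[\prod_jH_j\Big].$$
Thus $B$ is a BM for the joint filtration. Each equation still holds, because the law of $(x^j,Y)$ is preserved. ∎

Call two distinct points of $\mathbb R^D$ *separated* if they agree in at most one coordinate.

**Lemma A.5.** *Two components $x,x'$ of a joint solution with separated inputs almost surely never agree in two coordinates at the same time. Also, for $d\ne d'$, the process $(x_d,x_{d'})$ almost surely never visits a given point other than its starting point.*

*Proof.* The difference $z=x'-x$ satisfies
$$d[z_d,z_{d'}]_t=q_t\mathbb 1_{d=d'}\,dt,\qquad q_t=\frac{\alpha^2\sigma_w^2}{D}\|\psi(x'_t)-\psi(x_t)\|^2 .\tag{7}$$
Each coordinate has drift $\frac\beta2(G(x'_t,x'_t)-G(x_t,x_t))$, whose absolute value is at most $C\sqrt{q_t}$. A Girsanov transformation with bounded integrand therefore removes the drift. Under the resulting equivalent measure, $(z_d,z_{d'})$ is a time-changed planar BM, for which points are polar. The same argument applies to $x$, with $\alpha^2G(x_t,x_t)$ in place of $q_t$. ∎

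Call $u\in\mathbb R$ *active* if $\psi$ is not constant on any neighbourhood of $u$. The set of active points is closed.

**Lemma A.6.** *If $\xi$ has at most one active coordinate, there are a neighbourhood $O$ of $\xi$ and a measurable $F$ such that every solution starting in $O$ equals $F(x_0,B)$ until it leaves $O$.*

*Proof.* Say that the coordinates $d\ge2$ are not active. In (3), replace $\psi(x_d)$ by $\psi(\xi_d)$ for $d\ge2$. This does not change the equation near $\xi$. The first coordinate now solves an autonomous scalar equation, which is well posed by (P1). The other coordinates are integrals determined by the first one and $B$.

We prove pathwise uniqueness for the scalar equation by the argument of Le Gall (1983). Let $y,y'$ be solutions with the same $B$ and the same initial value, and put $z=y'-y$. Let $V$ be the variation function of $\psi$, which is bounded and nondecreasing. Then $d[z]_t\le C|V(y'_t)-V(y_t)|\,dt$.

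Because of the bias, $y+sz$ satisfies (2) uniformly in $s\in[0,1]$. Let $V_k$ be mollifications of $V$. They converge to $V$ outside a countable set, in which $y$ and $y'$ spend no time. Fatou's lemma gives
$$\mathbb E\int_0^T\frac{\mathbb 1_{z_t>0}}{z_t}\,d[z]_t\le C\liminf_k\int_0^1\mathbb E\int_0^TV_k'(y_t+sz_t)\,dt\,ds\le C\sup_k\|V_k'\|_1<\infty .$$
By the occupation formula and right continuity of local time in the level, $z$ has zero local time at $0$. Tanaka's formula then shows that $\max(y,y')=y+z^+$ is also a solution. Uniqueness in law gives $\mathbb Ez_t^+=0$, and by symmetry $z=0$.

By (P3), the modified equation has a unique strong solution $F$. A solution of (3), stopped on leaving $O$, can be continued as a solution of the modified equation. It therefore agrees with $F$ up to that time. ∎

Put $\Psi(u)=\{\psi(u-),\psi(u),\psi(u+)\}$. This set-valued map has a closed graph. Let $\mathcal S$ be the set of pairs $(\xi,\xi')$ such that

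- both $\xi$ and $\xi'$ have at least two active coordinates, and
- $\Psi(\xi_d)\cap\Psi(\xi'_d)\ne\emptyset$ for every $d$.

The set $\mathcal S$ is closed and symmetric.

**Lemma A.7 (Local uniqueness).** *Let $\mathcal K\subset\mathbb R^{2D}\setminus\mathcal S$ be compact. For any two joint solutions $(x,x',B)$ from the same pair in $\mathcal K$, their laws on $[0,\delta]$ are at total variation distance at most $C_{\mathcal K}\delta^2$.*

*Proof.* A solution moves by $\varepsilon$ before time $\delta$ with probability at most $C\delta^2/\varepsilon^4$. By compactness, it suffices to prove the bound for inputs near a given pair $(\xi,\xi')\notin\mathcal S$.

Suppose first that one of the two points, say $\xi$, has at most one active coordinate. By Lemma A.6, $(x,x',B)=(F(x_0,B),x',B)$ on $[0,\delta]$ outside an event of probability $O(\delta^2)$. The law of the right-hand side is determined by Theorem 3.1. This gives the bound.

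Otherwise $\Psi(\xi_d)\cap\Psi(\xi'_d)=\emptyset$ for some $d$. Then $\|\psi(x)-\psi(x')\|\ge c$ on a neighbourhood of $(\xi,\xi')$. Outside this neighbourhood, freeze the coefficients at their values at $(\xi,\xi')$. The covariance matrix of the pair is $\alpha^2\mathbf G\otimes \mathrm I_D$, where
$$\mathbf G=\begin{pmatrix}G(x,x)&G(x,x')\\G(x,x')&G(x',x')\end{pmatrix},\qquad\det\mathbf G\ge\frac{\sigma_b^2\sigma_w^2}{D}\|\psi(x)-\psi(x')\|^2\ge c .$$
The determinant bound follows from the Cauchy–Binet formula. With $\gamma=\operatorname{Tr}(\mathbf G)/2$, write
$$\mathbf G=\gamma\left[\mathrm I_2+\theta_1\begin{pmatrix}1&0\\0&-1\end{pmatrix}+\theta_2\begin{pmatrix}0&1\\1&0\end{pmatrix}\right].$$
Then $1-\|\theta\|^2=\det\mathbf G/\gamma^2\ge c$. For $p,p'\in\mathbb R^D$ we have
$$(\|p\|^2-\|p'\|^2)^2+4\langle p,p'\rangle^2\le(\|p\|^2+\|p'\|^2)^2,$$
so Lemma A.3 applies. By (P2), the law of $(x,x',B)$ is determined until the exit from the neighbourhood, and the bound follows. ∎

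**Lemma A.8 (Almost orthogonality).** *Let $(x^1,\dots,x^n,B)$ be any joint solution with pairwise separated inputs. Let $f$ be a Borel function of a path with $|f|\le1$, and put $Z_i=f(x^i)-\mathbb E[f(x^i)\mid B]$. Then*
$$\sum_{i,j=1}^n|\mathbb EZ_iZ_j|\le C_*\,n,$$
*where $C_*$ depends only on $D$ and $P$.*

*Proof. Step 1: counting the pairs in $\mathcal S$.* Fix $v\in\mathbb R$. Suppose that $u_1<u_2<u_3$ lie in one open monotone piece and that $v\in\Psi(u_1)\cap\Psi(u_3)$. Then $\psi=v$ on $(u_1,u_3)$, so $u_2$ is not active. Counting also the endpoints of the pieces, at most $3P$ active points $u$ satisfy $v\in\Psi(u)$.

Fix $i$ and $t$. If $(x_t^i,x_t^j)\in\mathcal S$, then $x_t^j$ has two active coordinates. Each of them lies in a set of at most $9P$ numbers, determined by the corresponding coordinate of $x_t^i$. By Lemma A.5, different indices $j$ cannot use the same two coordinates with the same two values. Hence, almost surely, for all $i$ and $t$,
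$$\#\{j\ne i:(x_t^i,x_t^j)\in\mathcal S\}\le n_*:=\binom D2(9P)^2 .\tag{8}$$

*Step 2: martingales given $B$.* Let $\mathcal F_s$ be the joint filtration and set
$$M^i_s=\mathbb E\big[f(x^i)\mid\mathcal F_s\vee\sigma(B)\big].$$
These are martingales for a common filtration, and $Z_i=M_T^i-M_0^i$. Given $\mathcal F_s$, the pair $(x^i_{s+\cdot},B_{s+\cdot}-B_s)$ solves (3) from $x_s^i$. By Theorem 3.1 its law depends only on $x^i_s$. Therefore $M_s^i$ is a Borel function of $x^i|_{[0,s]}$ and $B$ alone.

Partition $[0,T]$ into intervals $[s,s+\delta]$ and write $\Delta_sM^i=M^i_{s+\delta}-M^i_s$. Condition on $\mathcal F_s$. Then $\Delta_sM^i$ is a function of $x^i|_{[s,s+\delta]}$ and of $B_{s+\cdot}-B_s$. It is bounded by $2$ and has mean zero given $B_{s+\cdot}-B_s$. If the pair $(x^i,x^j)$ continued from time $s$ according to (4), the product $\Delta_sM^i\Delta_sM^j$ would thus have mean zero.

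Compare this continuation with the actual one by Lemma A.7. In both, the increments of $B$ after $s+\delta$ are independent of everything before. For $i\ne j$ and any compact $\mathcal K$ disjoint from $\mathcal S$, we get
$$\big|\mathbb E[\Delta_sM^i\Delta_sM^j\mid\mathcal F_s]\big|\le 8C_{\mathcal K}\delta^2\quad\text{on }\{(x_s^i,x_s^j)\in\mathcal K\}.\tag{9}$$

*Step 3: summation.* Let $\mathcal K_k$ be the symmetric compact set of pairs with norm at most $k$ and distance at least $1/k$ from $\mathcal S$. Put
$$N_k=\max_i\sup_{t\le T}\#\{j\ne i:(x_t^i,x_t^j)\notin\mathcal K_k\}.$$
We have $\mathbb EZ_iZ_j=\sum_s\mathbb E[\Delta_sM^i\Delta_sM^j]$. Use (9) when the pair is in $\mathcal K_k$ at time $s$, and $|uv|\le(u^2+v^2)/2$ otherwise. This gives
$$\sum_{i\ne j}|\mathbb EZ_iZ_j|\le8n^2C_{\mathcal K_k}T\delta+\sum_i\mathbb E\Big[N_k\sum_s(\Delta_sM^i)^2\Big].$$
By Burkholder's inequality, $\sum_s(\Delta_sM^i)^2$ has second moment bounded by a universal constant. Apply the Cauchy–Schwarz inequality and let $\delta\to0$:
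$$\sum_{i\ne j}|\mathbb EZ_iZ_j|\le Cn\,(\mathbb EN_k^2)^{1/2}.$$

The integers $N_k\le n$ decrease in $k$. Along a subsequence they are attained by the same $i$ and the same set of indices $j$, at times converging to some $t$. The paths are continuous and $\mathcal S$ is closed, so all these pairs lie in $\mathcal S$ at time $t$. By (8), $\lim_kN_k\le n_*$ almost surely. Dominated convergence and $\mathbb EZ_i^2\le1$ finish the proof. ∎

*Proof of Theorem 3.2.* Call a tuple of inputs *regular* if the joint solution from it is unique in law. By Lemmas A.2 and A.4, it suffices to prove that almost every tuple is regular.

By Lemma A.2, the tuples admitting two solution laws at Prokhorov distance at least $1/k$ form a closed set. The regular tuples therefore form a Borel set. Every single input is regular by Theorem 3.1. By induction and Fubini's theorem, it is enough to fix a regular $\boldsymbol\xi$ and show that $(\xi,\boldsymbol\xi)$ is regular for almost every $\xi\in\mathbb R^D$.

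Let $Y$ be the joint solution from $\boldsymbol\xi$, including $B$. Consider a joint solution $(x,Y)$ from $(\xi,\boldsymbol\xi)$. The laws of $Y$ and of $(x,B)$ are determined. So the law of $(x,Y)$ is determined whenever $x$ and $Y$ are conditionally independent given $B$.

Fix countable generating $\pi$-systems on the two path spaces. If $(\xi,\boldsymbol\xi)$ is not regular, there are thus a joint solution, indicators $f,g$ of sets in these systems, and $k\in\mathbb N$, such that
$$\big|\mathbb E\big[\big(f(x)-\mathbb E[f(x)\mid B]\big)\,g(Y)\big]\big|\ge1/k .\tag{10}$$
Let $E(f,g,k)$ be the set of $\xi$ for which some joint solution satisfies (10).

Take $n$ pairwise separated points of $E(f,g,k)$ and glue the corresponding solutions over $Y$ by Lemma A.4. For a suitable choice of signs, Lemma A.8 gives
$$\frac nk\le\mathbb E\Big[g(Y)\sum_j\pm Z_j\Big]\le\Big(\sum_{i,j}|\mathbb EZ_iZ_j|\Big)^{1/2}\le\sqrt{C_*n}.$$
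Hence $n\le C_*k^2$, and $E(f,g,k)$ has a finite maximal separated subset. Every other point of $E(f,g,k)$ shares two coordinates with a point of this subset. So $E(f,g,k)$ is finite if $D=1$, and lies in a finite union of affine subspaces of codimension two if $D\ge2$. There are countably many triples $(f,g,k)$, which completes the proof. ∎

*Proof of Corollary 3.1.* A solution from $\xi$ almost surely never has two active coordinates. This is trivial for $D=1$. For a step function it follows from Lemma A.5, since the active points lie in the countable set $J$.

Let two solutions share $\xi$ and $B$, and let $\tau$ be the infimum of the times at which they differ. Countably many neighbourhoods from Lemma A.6 cover the points with at most one active coordinate. On $\{\tau<T\}$, that lemma applied from time $\tau$ shows that the two solutions agree for a further positive time. So this event is null, and pathwise uniqueness holds. Theorem 3.1 and (P3) give the claim. ∎

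### A.4 The pathwise rate

*Proof of Theorem 3.3 i).* First let $\psi$ be bounded, and either Lipschitz or constant outside a compact set with $\psi'\in L^2$. In the second case, (2) and (6) allow us to replace $\psi$ by its continuous representative everywhere except in the first layer. That representative satisfies
$$|\psi(u)-\psi(u')|\le\mathcal M(u)\,|u-u'|,$$
where $\mathcal M$ is the uncentered maximal function of $\psi'$. By the Hardy–Littlewood inequality, $\mathcal M\in L^2$. In the Lipschitz case take $\mathcal M$ constant.

Let $x$ be a solution, and put $A_t=\int_0^t(1+\sum_d\mathcal M(x_{s,d})^2)\,ds$. Then $A_T<\infty$ almost surely, by (2) in the Sobolev case. If $x'$ is another solution with the same input and $B$, Itô's formula shows that $e^{-CA_t}\|x_t-x'_t\|^2$ is a nonnegative local supermartingale for $C$ large. It starts at $0$, so $x=x'$. Existence is classical in the Lipschitz case and follows from Lemma A.2 otherwise. By (P3), $x$ is a strong solution.

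Set $\varrho_t=\|\psi(\bar x_t)-\psi(\hat x_t)\|^2+\|\epsilon_t\|^2+\|\epsilon'_t\|^2$. The first layer contributes $O(h)$ to $\int_0^T\varrho_t\,dt$. On the other layers, condition on the preceding grid time and use (6) in the Sobolev case:
$$\mathbb E\int_0^T\varrho_t\,dt\le Ch+Ch\sum_d\mathbb E\int_h^T\mathcal M(\bar x_{t,d})^2\,dt\le Ch .$$
By (3) and (5), the drift of $\|\hat x_t-x_t\|^2$ is at most $C\|\hat x_t-x_t\|^2\,dA_t+C\varrho_t\,dt$. Hence $\mathbb E[e^{-CA_\tau}\|\hat x_\tau-x_\tau\|^2]\le Ch$ for every stopping time $\tau\le T$. It follows that
$$\mathbb P\Big(\sup_te^{-CA_t}\|\hat x_t-x_t\|^2\ge Kh\Big)\le C/K .$$
Since $A_T$ does not depend on $L$, the claim holds for such $\psi$.

In general, apply this to $\psi_R$, choosing $R$ so that $\psi$ equals its continuous representative at $\pm R$. The uniqueness argument also works up to a stopping time, so these solutions patch together up to $\zeta$. On the event that $x$ stays in $(-R+1,R-1)^D$ and the error of the truncated network is below $1$, the two networks coincide. Let $R\to\infty$. ∎

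*Proof of Theorem 3.3 ii).* All limits are taken along the given sequence of depths.

*Step 1.* Put $I_t=\int_0^t\|\psi(x_s)-\psi(\bar x_s)\|^2ds$. We show that $I_T/h$ is bounded in probability.

Assume first that $\psi$ is bounded. Let $e$ be the first coordinate of
$$\int_0^\cdot\big(\mu(\psi(x_s))-\mu(\psi(\bar x_s))\big)ds+\alpha\int_0^\cdot\big(\sigma(\psi(x_s))-\sigma(\psi(\bar x_s))\big)dB_s .$$
By (5) and the hypothesis, the maximum of $|e|/\sqrt h$ over the grid is bounded in probability.

Let $\tau$ be the first time that $|e|=K\sqrt h$, capped at $T$. The coefficients of $e$ are bounded. So, for large $K$ and on $\{\tau<T\}$, we have $|e|\ge K\sqrt h/2$ at the next grid time with conditional probability at least $1/2$. Thus $\limsup_L\mathbb P(\tau<T)\to0$ as $K\to\infty$.

Now $[e]=\alpha^2\sigma_w^2I/D$, and the drift of $e$ is at most $C\|\psi(x_s)-\psi(\bar x_s)\|$ in absolute value. Itô's formula for $e^2$ gives
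$$c\,\mathbb EI_\tau\le K^2h+CK\sqrt h\,(\mathbb EI_\tau)^{1/2}.$$
Hence $\mathbb EI_\tau\le CK^2h$, and the claim follows.

For unbounded $\psi$, keep $x$ and run the argument with $\psi_R$ in the network and in the definitions of $e$ and $I$. These objects agree with the original ones outside an event of probability at most $\mathbb P(\sup_t\|x_t\|\ge R-1)+o(1)$. This only adds a fixed multiple of that probability to the bounds. Then let $R\to\infty$.

*Step 2.* Here $\psi$ need not be bounded. By the Dambis–Dubins–Schwarz theorem, $x_{t,1}=y_{[x_1]_t}$, where $y$ is a BM with constant drift $\beta/(2\alpha^2)$.

Define $\delta$ by $2\delta^2=\alpha^2\sigma_b^2h$, and put $T'=2L\delta^2=\alpha^2\sigma_b^2T$. Each layer advances the clock $[x_1]$ by at least $2\delta^2$. In this clock, $\psi(\bar x_{\cdot,1})$ becomes a step process $v$ whose jumps are at least $2\delta^2$ apart. Moreover
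$$\int_0^{T'}(\psi(y_s)-v_s)^2ds\le\alpha^2I_T\sup_tG(x_t,x_t).\tag{11}$$

Let $J_k=(k\delta^2,(k+1)\delta^2)$, and let $\ell^u_k$ be the local time of $y$ at level $u$ during $J_k$. For each $j<L$, the process $v$ is constant on at least one of $J_{2j}$ and $J_{2j+1}$. On such an interval $J_k$,
$$\int_{J_k}(\psi(y_s)-v)^2ds=\int(\psi(u)-v)^2\ell_k^u\,du\ge\frac14\int(\psi(u+\delta)-\psi(u))^2\min(\ell_k^u,\ell_k^{u+\delta})\,du .$$
To see the inequality, average the middle integral with its translate by $\delta$. Define
$$\Lambda(u)=\sum_{j<L}\min\big(\ell^u_{2j},\ell^{u+\delta}_{2j},\ell^u_{2j+1},\ell^{u+\delta}_{2j+1}\big),\qquad X_L=\delta^{-2}\int(\psi(u+\delta)-\psi(u))^2\Lambda(u)\,du .$$
By (11) and Step 1, $X_L$ is bounded in probability. It is a functional of $y|_{[0,T']}$, whose law does not depend on $L$ and is equivalent to that of a driftless BM. So we may assume that $y$ has no drift.

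Fix $R$ and let $|u|\le R$. For $j\ge L/2$, the event $|y_{2j\delta^2}-u|\le\delta$ has probability at least $c_R\delta$. Given this event, the $j$-th term of $\Lambda(u)$ has mean at least $c\delta$, by Brownian scaling. Hence $\mathbb E\Lambda(u)\ge c_R$. Also $\mathbb E\Lambda(u)^2\le C$, since $\Lambda(u)$ is at most the total local time at $u$.

By the Cauchy–Schwarz inequality, for $K$ large we have $\mathbb E[\Lambda(u)\mathbb 1_{X_L\le K}]\ge c_R/2$, uniformly in $L$ and $|u|\le R$. Therefore
$$\delta^{-2}\int_{-R}^R(\psi(u+\delta)-\psi(u))^2du\le 2K/c_R .$$
The difference quotients of $\psi$ are bounded in $L^2(-R,R)$ along a sequence $\delta\to0$. So its distributional derivative lies in $L^2(-R,R)$, for every $R$. ∎

### A.5 A limit that is not a function of the driving noise

*Proof of Proposition 3.1. Construction.* Put
$$w_n=2^{-n},\qquad H_n=2^{\sqrt n},\qquad p_n=n^3/H_n^2,\qquad \lambda_n=w_n/p_n .$$
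Choose $n_0$ such that $p_n\le1/3$ for all $n\ge n_0$. Let $E_n=\lambda_n\mathbb Z+[0,w_n]$, and let $E_n^+$ be its $w_n$-neighbourhood. Define
$$\psi=\tanh\circ\,\psi_0,\qquad\psi_0(u)=u+\sum_{n\ge n_0}H_n\int_0^u\mathbb 1_{E_n^+}.$$
An interval of length $l$ meets $E_n^+$ in measure at most $3p_nl+\min(l,6w_n)$. The series $\sum_nH_np_n^{1/p}$ converges for $1\le p<2$, and $\sum_nH_nw_n^\varepsilon$ converges for $\varepsilon>0$. These facts give the stated Sobolev and Hölder regularity. For $u,u'$ in a fixed bounded set,
$$u\in E_n,\ \ |u'-u|\ge w_n\quad\Longrightarrow\quad|\psi(u')-\psi(u)|\ge cH_nw_n .\tag{12}$$

*Separation time.* Let $(x,x',B)$ be any joint solution with $0<\|\xi'-\xi\|<r$, where $r$ is small. Since $\beta=0$, both $x$ and $z=x'-x$ are martingales. By (7), $z$ is a time-changed BM in $\mathbb R^D$, so it never vanishes.

Let $\tau^*$ be the exit time of $x$ from the unit ball around $\xi$, capped at $T$. Let $\tau$ be the minimum of $\tau^*$ and the first time that $\|z\|=r$. We claim that
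$$\mathbb E\tau\le C/\log(1/r),\tag{13}$$
with $C$ independent of $r$ and $\xi'$.

For $D\ge2$ and $0<\|z\|<1$, the Laplacian of $1/\log(1/\|z\|)$ is at least $2\|z\|^{-2}\log^{-3}(1/\|z\|)$. Itô's formula therefore gives
$$\mathbb EA_\tau\le\frac1{\log(1/r)},\qquad A_t:=\int_0^t\frac{q_s\,ds}{\|z_s\|^2\log^3(1/\|z_s\|)} .\tag{14}$$

Put $\eta=1/(2\sqrt D)$ and split $[0,\tau]$ into stages. A stage starting at time $s$ ends when $\|z_t-z_s\|=\eta\|z_s\|$, in which case it is *complete*, or at time $\tau$. There are finitely many stages, and at most one is incomplete.

At the start of a stage, choose $d$ with $|z_{s,d}|\ge2\eta\|z_s\|$, and $n$ with $w_n\le\eta\|z_s\|<2w_n$. Then $n\ge\log_2(1/r)\ge n_0$. During the stage, $w_n\le|z_{t,d}|\le\|z_t\|\le Cw_n$. By (12),
$$dA_t\ge c\,w_n^{-2}n^{-3}q_t\,dt\ge c\,p_n^{-1}\mathbb 1_{E_n}(x_{t,d})\,dt .\tag{15}$$

Let $\chi$ be a $\lambda_n$-periodic $C^1$ function with $\chi''=p_n^{-1}\mathbb 1_{E_n}-1$. Its oscillation is at most $2\lambda_n^2\le Cn^{-3}$. Write $\Delta$ for increments over the stage and $\mathbb E_s$, $\mathbb P_s$ for conditioning at its start. Apply the Itô–Tanaka formula to $\chi(x_{t,d})$ and use (15) together with $c\le d[x_d]_t/dt\le C$:
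$$\mathbb E_s\Delta t\le C\,\mathbb E_s\Delta A+Cn^{-3}.$$
The first inequality in (15) also gives
$$w_n^2\,\mathbb P_s(\text{complete})\le\mathbb E_s\|\Delta z\|^2\le Cw_n^2n^3\,\mathbb E_s\Delta A .$$
Hence $\mathbb E_s\Delta t\le C\,\mathbb E_s\Delta A+Cn^{-3}\,\mathbb P_s(\text{incomplete})$. Summing over the stages and using (14) proves (13).

*Conclusion.* The number $c_0=\mathbb E\tau^*>0$ depends only on $Q_\xi$. By (13), we can fix $r$ so that $\mathbb E\tau\le c_0/2$. Then $\mathbb P(\sup_t\|z_t\|\ge r)\ge c_0/(2T)$.

Doob's inequality gives $\mathbb E\|z_T\|\ge rc_0/(2T)$, while $\mathbb E\|z_T\|^2\le C$. By the Paley–Zygmund inequality, $\mathbb P(\|z_T\|\ge2c)\ge c$ for some $c\in(0,r)$, uniformly over these joint solutions. Lemma A.2 now gives i).

Letting $\xi'\to\xi$ in Lemma A.2 produces a joint solution from $(\xi,\xi)$ with $\mathbb P(x_T\ne x_T')>0$. Both $(x,B)$ and $(x',B)$ have law $Q_\xi$, so $x_T$ cannot be a function of $B$. A subsequential limit in probability of $\boldsymbol x_T$ would be a function of $B$. By Theorem 3.1 it would also have the same joint law with $B$ as $x_T$. This is impossible, which proves ii). ∎

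## Appendix B: Related work

The model, the parameter classes and the form of (3) are due to Peluchetti and Favaro (2020). Joint limits in width and depth are studied by Peluchetti and Favaro (2021) and Hayou and Yang (2023). Weights correlated across layers are studied by Benning et al. (2026). These directions are complementary to ours.

The reduction of Euler convergence to uniqueness goes back to Gyöngy and Krylov (1996). Zhang (2019) extended it to measurable diffusion coefficients. Estimate (6) is a one-dimensional version of his discretized Krylov estimate, adapted to the nonlinear step (1). Ankirchner et al. (2019) treat scalar schemes with irregular coefficients. The $L^2$ method in Lemma A.3 is that of Cordes (1956), Talenti (1965) and Campanato (1994). Our contribution there is to observe that it applies to matrix normal weights, and to two inputs under i.i.d. weights, with no smallness condition on $\psi$.

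The kernels $K_\xi$ correspond to the Wiener solutions of Le Jan and Raimond (2002, 2004). They showed that non-Lipschitz SDEs can produce random kernels instead of maps, and they used the two-point motion to classify flows. Theirs is the closest earlier work to Theorem 3.2. Our theorem concerns arbitrary joint solutions of a degenerate system with discontinuous coefficients, with no flow or Markov property assumed. To our knowledge, Lemma A.8 and the induction based on it are new. Lemma A.4 is a relative version of the Yamada–Watanabe coupling.

Lemma A.6 follows Nakao (1972) and Le Gall (1983). That an independent additive noise restores pathwise uniqueness for a scalar discontinuous coefficient is due to Prokaj (2013); see also Fernholz et al. (2013). Corollary 3.1 uses the same localization as Ichiba et al. (2013) do for rank-based equations. Proposition 3.1 realizes, with a single increasing activation, the splitting found by Le Jan and Raimond for isotropic flows.

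The upper bound in Theorem 3.3 uses the maximal function method of Crippa and De Lellis (2008), applied to SDEs by Champagnat and Jabin (2018), among others. For linear $\phi$ and Lipschitz $\psi$ it is the classical Euler rate. We are not aware of an earlier version of the converse.
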